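# Monotone Dimension Reduction for Continuation Values: Gaussian Limits and Nonlinear Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Stachurski (2017) shrink optimal stopping problems by splitting the Bellman operator into two order-preserving maps. We ask how small the intermediate space can be when these maps may be nonlinear and discontinuous. They must reproduce the conditional expectations of all $[0,1]$-valued functions, with a worst-case error whose stationary mean is at most a fixed $\varepsilon\in(0,1/2)$. Suppose that the persistent state is a stationary, nondegenerate Gaussian vector autoregression with canonical correlations $\rho_1,\dots,\rho_n$. We prove that the least dimension is

$$\exp\big(O_\varepsilon(\sqrt n)\big)\prod_{i=1}^n\sqrt{\frac{1+\rho_i}{1-\rho_i}}.$$

This extends the Gaussian case of Wyner's common information lower bound from mixtures to arbitrary order-preserving maps. For other kernels, nonlinearity can help exponentially. For $\varepsilon<1/4$ and a typical kernel in a simple random model on $M$ states, the least monotone dimension is of order $\log M$, while linear compression needs order $M$.

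*Keywords:* Continuation values, dimension reduction, monotone operators, common information

## 1. Introduction

A worker deciding when to accept an offer, or a firm deciding when to invest, has to forecast the value of waiting. The forecast often depends on fewer variables than the value function does. Ma and Stachurski (2017), building on Jovanovic (1982), turn this observation into a general method. They write the Bellman operator as a composition of two order-preserving maps and reverse the order of composition. The new operator acts on functions of the persistent state alone.

Their method leaves every persistent variable in place, and one might hope that another pair of maps would do better. The natural requirement on such a pair is monotonicity. Ma and Stachurski (2021) show that monotone factorizations, including nonlinear ones, preserve the link to optimal policies, and that the link can fail otherwise. This paper studies how much dimension reduction monotonicity permits.

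The linear version of the question has been studied extensively. Factoring a transition matrix into stochastic matrices and exchanging them yields a smaller dynamic program (Barreto et al., 2014). The least inner dimension is the nonnegative rank, which can greatly exceed the rank (see, e.g., Agarwal et al., 2020). For many independent coordinates and small total variation error, its growth rate is the common information of Wyner (1975); see Braun et al. (2017). For Gaussian variables, this quantity was computed by Xu et al. (2016) and Satpathy and Cuff (2015), and the corresponding coding theorem is in Yu and Tan (2020). These lower bounds concern mixtures of product measures. A nonlinear monotone map supplies no such mixture. Recent work on order-preserving compression by Karzand (2026) also concerns linear maps.

Our main result is a lower bound that uses monotonicity alone. For Gaussian vector autoregressions, it matches the linear upper bound to within a factor $\exp(O(\sqrt n))$, uniformly in the correlations and at every fixed accuracy $\varepsilon\in(0,1/2)$. This is the whole nontrivial range, since the constant forecast $1/2$ has accuracy $1/2$. The theorem also covers a class of non-Gaussian autoregressions. For $\varepsilon<1/4$, it covers maps that are nonexpansive instead of monotone. At a smaller tolerance, which depends on the discount factor, it applies to any monotone representation of the continuation value as a function of the terminal reward, however that representation is computed.

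Our second result shows that such bounds cannot follow from a general reduction to linear maps. We exhibit kernels on $M$ states for which linear compression needs order $M$ coordinates at fixed accuracy $\varepsilon<1/4$. For these kernels, maxima, minima and medians give a monotone contraction on $O(\log M)$ coordinates. This order is optimal among all monotone schemes.

The results concern the dimension of a representation that serves all candidate value functions, or all terminal rewards. They do not bound running time. They also do not restrict methods adapted to one reward, or randomized methods that succeed with high probability for each fixed reward, such as that of Rust (1997). Unlike the oracle bounds of Chow and Tsitsiklis (1989), they hold for a single, fully known kernel.

Section 2 defines the objects of study. Section 3 states the lower and upper bounds, section 4 gives the nonlinear construction, and section 5 treats examples. The appendices contain the remaining proofs.

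## 2. Set Up

### 2.1. Preliminaries

Let $\mathsf Z$ be a standard Borel space and let $P$ be a stochastic kernel on $\mathsf Z$ with stationary distribution $\nu$. Throughout, $Z_0\sim\nu$, $Z_1\sim P(Z_0,\cdot)$ and $Pv(z):=\int v(z')P(z,dz')$. Let $b\mathsf Z$ be the bounded Borel functions on $\mathsf Z$, and let $\mathcal V$ be those with values in $[0,1]$.

Functions and vectors are ordered pointwise, and $\vee$ is the pointwise maximum. We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm. The closed Euclidean ball with center $x$ and radius $s$ is $B(x,s)$. The unit ball of $\mathbb R^{2n}$ has volume $\omega_{2n}=\pi^n/n!$.

### 2.2. Stopping Problems and Schemes

Take a discount factor $\beta\in(0,1)$, a terminal reward $r\in b\mathsf Z$ and a flow reward $c\in b\mathsf Z$. The value function $v^*$ is the unique bounded fixed point of

$$Tv:=r\vee(c+\beta Pv),$$

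and the continuation value is $\psi^*:=c+\beta Pv^*$.

Let $F$ map $\mathcal V$ to functions on $\mathsf Z$. The leading case is $F=P$. A *scheme* of *dimension* $d$ is a pair of maps $L\colon\mathcal V\to\mathbb R^d$ and $R\colon L(\mathcal V)\to\mathbb R^{\mathsf Z}$. It has *accuracy* $\varepsilon$ for $F$ if there is a Borel function $\Delta\geq0$ such that

$$|RLv(z)-Fv(z)|\leq\Delta(z)\ \text{ for all }v\in\mathcal V,\ z\in\mathsf Z,\qquad\text{and}\qquad\int\Delta\,d\nu\leq\varepsilon. \tag{1}$$

We call a scheme

- *monotone* if $L$ and $R$ preserve order;
- *nonexpansive* if $L$ and $R$ are 1-Lipschitz in the supremum norm;
- *regular* if they extend to order-preserving maps $b\mathsf Z\to\mathbb R^d\to b\mathsf Z$ that commute with adding constants and with multiplying by nonnegative scalars;
- *Markov* if $L_jv=\int v\,d\mu_j$ and $R\psi(z)=\sum_j\alpha_j(z)\psi_j$, for probability measures $\mu_j$ and Borel weights $\alpha_j\geq0$ that sum to one.

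Markov schemes are regular, and regular schemes are both monotone and nonexpansive. Let $d_\varepsilon(F)$ be the least dimension of a monotone scheme with accuracy $\varepsilon$ for $F$.

In the continuation decomposable problems of Ma and Stachurski (2017), $z=(x,y)$ and $P(z,\cdot)$ depends only on $y$. If $y$ takes $M$ values, listing the $M$ conditional expectations gives an exact Markov scheme of dimension $M$. Up to an affine change of variable, their operator is then the operator $Q$ of the next lemma.

**Lemma 2.1.** *Let $(L,R)$ be a regular scheme satisfying (1) for $F=P$, and let $\bar v\geq\max\{\|r\|,\|c\|/(1-\beta)\}$. Then*

$$Q\psi:=L\big(r\vee(c+\beta R\psi)\big)$$

*is an order-preserving contraction of modulus $\beta$ on $\mathbb R^d$. Its fixed point $\hat\psi$ satisfies*

$$|c+\beta R\hat\psi-\psi^*|\leq2\bar v\sum_{t\geq0}\beta^{t+1}P^t\Delta. \tag{2}$$

*The right side has $\nu$-integral at most $2\bar v\beta\varepsilon/(1-\beta)$.*

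*Proof.* Put $U\psi:=r\vee(c+\beta R\psi)$. Both $Q=LU$ and $UL$ are order-preserving contractions of modulus $\beta$. The fixed point of $UL$ is $\hat v:=U\hat\psi$, and $L\hat v=\hat\psi$. Since $UL$ preserves $\{v:\|v\|\leq\bar v\}$, we have $\|\hat v\|\leq\bar v$. Rescaling (1) gives $|RL\hat v-P\hat v|\leq2\bar v\Delta$.

Let $u$ be the left side of (2). Since $|\hat v-v^*|\leq u$, we obtain $u\leq2\bar v\beta\Delta+\beta Pu$. Iterating gives (2), because $u$ is bounded. The last claim follows from stationarity. $\square$

## 3. Limits to Dimension Reduction

### 3.1. General Theory

Call a family $\mathcal I\subset\mathcal V$ *intersecting* if it contains no $v,v'$, equal or distinct, with $v+v'\leq1$. For indicator functions, this says that no two of the sets are disjoint. The next lemma is all that our monotone and nonexpansive lower bounds use about a scheme. Its first part adapts a standard obstruction from the theory of order dimension, which originates with Dushnik and Miller (1941).

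**Lemma 3.1.** *Let $(L,R)$ have dimension $d$, and write $v^\pm:=(1\pm v)/2$.*

1. *If the scheme is monotone, there are $d$ intersecting families whose union contains every $v\in\mathcal V$ such that $RLv(z)>RL(1-v)(z)$ for some $z$.*
2. *If it is nonexpansive, there are $2d$ intersecting families whose union contains every $v\in\mathcal V$ such that $RLv^+(z)-RLv^-(z)>1/2$ for some $z$.*

*Proof.* For claim 1, let $\mathcal I_j:=\{v:L_jv>L_j(1-v)\}$. If $v,w\in\mathcal I_j$ and $v+w\leq1$, then

$$L_jv\leq L_j(1-w)<L_jw\leq L_j(1-v)<L_jv,$$

which is impossible. If $v$ lies in no $\mathcal I_j$, then $Lv\leq L(1-v)$, and so $RLv\leq RL(1-v)$.

For claim 2, take the families $\{v:\varsigma(L_jv^+-L_jv^-)>1/2\}$ with $\varsigma=\pm1$. If $v+w\leq1$, then $v^+-w^-=w^+-v^-=(v+w)/2$ has norm at most $1/2$. Hence

$$\varsigma(L_jv^+-L_jv^-)+\varsigma(L_jw^+-L_jw^-)\leq1,$$

so each family is intersecting. If $v$ lies in none of them, then $\|RLv^+-RLv^-\|\leq\|Lv^+-Lv^-\|\leq1/2$. $\square$

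We now bound the number of families. Let $\xi,\eta\colon\mathsf Z\to\mathbb R^n$ be Borel maps, with $n\geq1$. For $\theta>0$, let $\mathcal V_\theta$ be the set of functions $g\circ\eta$, where $g\colon\mathbb R^n\to[0,1]$ is $(1/\theta)$-Lipschitz in the Euclidean norm.

**Proposition 3.1.** *Suppose that $(\xi(Z_0),\eta(Z_1))$ has Lebesgue density $p$. Let $a,b,\theta>0$ and $\delta\in(0,1)$, and suppose that this pair lies in*

$$D:=\{(x,y):|x-y|\leq a,\ p(x,y)\leq b\}$$

*with probability at least $1-\delta^2/4$. Let $E$ be a Borel set with $\nu(E)\geq\delta$. Suppose that the union of $d$ intersecting families contains every $v\in\mathcal V_\theta$ such that $Pv(z)\geq1-\delta$ for some $z\in E$. Then*

$$d\geq\frac{\delta^2}{4\,b\,\omega_{2n}\,(a+\theta)^{2n}}.$$

The proof starts from the typical successors of a state and deletes a ball containing one member of each family. What remains belongs to no family, so the deleted balls must carry substantial probability. The isodiametric inequality shows that, on average, each ball can be chosen to carry very little. The use of one witness against each family resembles arguments for local graph coloring (Linial, 1992).

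### 3.2. Sharp Bounds

Proposition 3.1 needs no distributional assumption beyond a density. We can match it for the following class.

**Assumption 3.1.** Let $W,G,G'$ be independent random vectors in $\mathbb R^n$, with $G$ and $G'$ standard normal. Let $f$ be the density of $W+G$ and let $p$ be that of $(W+G,W+G')$. Under $\nu$, each of $\xi$ and $\eta$ has density $f$, and

$$P(z,dz')=\frac{p(\xi(z),\eta(z'))}{f(\xi(z))\,f(\eta(z'))}\,\nu(dz'). \tag{3}$$

Moreover, $\log p(W+G,W+G')$ has finite variance $\sigma^2$.

Thus consecutive states interact only through $\xi(Z_0)$ and $\eta(Z_1)$, which are distributed as two noisy readings of a common vector. Define

$$C:=-\mathbb E\log p(W+G,W+G')-n\log(2\pi e).$$

This is the mutual information between $W$ and the two readings, so $C\geq0$. It is known to equal their Wyner common information when $W$ is Gaussian, and also in the scalar case treated by Yang and Chen (2014) and Sula and Gastpar (2021). The entropy bound in the latter paper is a counterpart, for mixtures, of proposition 3.1.

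**Theorem 3.1.** *Let assumption 3.1 hold and let $0<\varepsilon<1/2$. There is a constant $K$, depending only on $\varepsilon$, with the following properties.*

1. *Some Markov scheme has accuracy $\varepsilon$ for $P$ and $\log d\leq C+K(\sqrt n+\sigma)$.*
2. *Every monotone scheme with accuracy $\varepsilon$ for $P$ has $\log d\geq C-K(\sqrt n+\sigma)$.*
3. *If $\varepsilon<1/4$, the bound in claim 2 also holds for nonexpansive schemes.*

*If (1) is required only for $v\in\mathcal V_\theta$, claims 2 and 3 hold with $\theta\sqrt{2n}$ subtracted from the right side.*

Claim 1 is an application of Wyner's soft covering argument. The new content lies in the lower bounds. The last sentence of the theorem shows that they do not depend on irregular test functions. When $C$ is of order $n$ and $\sigma=O(\sqrt n)$, the leading term is unaffected for every $\theta=o(\sqrt n)$.

A method might factor $T$ without isolating the expectation step, or avoid iteration altogether. To cover the second possibility, set $c=0$ and let $\Psi r$ be the continuation value for the terminal reward $r\in\mathcal V$. A monotone scheme for $\Psi$ records $d$ numbers that increase with the reward, and recovers the continuation value from them by an increasing rule.

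**Theorem 3.2.** *Let assumption 3.1 hold. Then*

$$|\log d_\varepsilon(F)-C|\leq K(\sqrt n+\sigma)$$

*in each of the following cases.*

1. *$F=T$ and $0<\varepsilon<\beta m_0/2$, where $m_0:=\nu\{r\leq c\}>0$. Here $K$ depends only on $\varepsilon$, $\beta$ and $m_0$.*
2. *$F=\Psi$ and $0<\varepsilon<\beta(1-\beta)/2$. Here $K$ depends only on $\varepsilon$ and $\beta$.*

Some condition on the rewards is needed in case 1, since $T$ is constant on $\mathcal V$ when $r\geq c+\beta$.

## 4. Gains from Nonlinearity

Under assumption 3.1, nonlinear monotone schemes improve on Markov schemes by at most a factor $\exp(2K(\sqrt n+\sigma))$. For other kernels they can reduce the dimension to its logarithm.

Let $\mathsf Z=\{1,\dots,M\}$. Form sets $S_1,\dots,S_M$ by including each state in each set independently with probability $1/4$. Let $P_i:=P(i,\cdot)$ be uniform on $S_i$, and let $\nu$ be any stationary distribution. With probability tending to one, the sets are nonempty and distinct, so continuation decomposability gives no reduction.

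**Theorem 4.1.** *For each $\varepsilon\in(0,1/4)$ there is a $\gamma>0$ such that, with probability tending to one as $M\to\infty$, the following statements hold for $P$.*

1. *Some regular scheme has error at most $\varepsilon$ at every state and dimension $d\leq120\,\varepsilon^{-4}\log M$.*
2. *Every monotone scheme with accuracy $\varepsilon$ has $d\geq\log_2(\gamma M)$.*
3. *Every scheme with accuracy $\varepsilon$ in which $L$ is affine has $d\geq\gamma M$, whatever the map $R$.*

To describe the construction, let $P_{ik}$ be uniform on $S_i\cap S_k$. For a nonempty set $A$ of states, put

$$L_Av:=\max_{i\in A}\min_{k\in A}P_{ik}v. \tag{4}$$

Either player in this game can choose a given $i\in A$. Since $P_{ik}=P_{ki}$,

$$\min_{k\in A}P_{ik}v\leq L_Av\leq\max_{k\in A}P_{ik}v\qquad(i\in A). \tag{5}$$

For each $i$ and $v$, all but $O(\varepsilon^{-2})$ of the numbers $P_{ik}v$ turn out to be within $\varepsilon$ of $P_iv$. Hence $L_Av$ is accurate for state $i$ whenever $A$ contains $i$ and avoids those exceptions. We recover $P_iv$ as a median over several such sets. Hashing followed by a median is borrowed from the sketch of Charikar et al. (2004). The game (4) replaces their signed sums and is what makes the scheme monotone.

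By lemma 2.1, the scheme yields a monotone contraction on $O(\varepsilon^{-4}\log M)$ coordinates for every bounded stopping problem with this kernel. We make no claim that one evaluation of that operator is cheap.

## 5. Applications

### 5.1. Job Search and Real Options with Gaussian Factors

Let $Z_t=(X_t,Y_t)$, where $Y_t\in\mathbb R^n$ follows

$$Y_{t+1}=\Phi Y_t+\zeta_{t+1}.$$

The innovations are IID, centered and Gaussian, with nonsingular covariance, and $\Phi$ has spectral radius less than one. Given $Y_{t+1}$, the transitory component $X_{t+1}$ is drawn from an arbitrary fixed kernel, independently of the past. For example, $X_t$ may be a wage offer or an asset price. This covers multifactor Gaussian versions of the models in sections 5.1 and 5.5 of Ma and Stachurski (2017).

Let $\Sigma$ be the stationary covariance of $Y_t$, and take a singular value decomposition

$$\Sigma^{-1/2}\Phi\Sigma^{1/2}=O_1\operatorname{diag}(\rho_1,\dots,\rho_n)O_0^\top.$$

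The $\rho_i\in[0,1)$ are the canonical correlations of $Y_t$ and $Y_{t+1}$. With $\Lambda:=\operatorname{diag}((1-\rho_i)^{-1/2})$, set

$$\xi(x,y):=\Lambda O_0^\top\Sigma^{-1/2}y,\qquad\eta(x,y):=\Lambda O_1^\top\Sigma^{-1/2}y.$$

The pairs $(\xi_i(Z_0),\eta_i(Z_1))$ are independent and Gaussian, with variances $1/(1-\rho_i)$ and covariance $\rho_i/(1-\rho_i)$. Both maps are invertible functions of $y$. Hence assumption 3.1 holds with independent $W_i\sim N(0,\rho_i/(1-\rho_i))$.

Up to a constant, $-\log p$ is half a $\chi^2_{2n}$ variable, so $\sigma^2=n$. The Gaussian entropy formula and theorem 3.1 give the following result.

**Corollary 5.1.** *In this model, for $0<\varepsilon<1/2$ and $K$ as in theorem 3.1,*

$$\left|\log d_\varepsilon(P)-\frac12\sum_{i=1}^n\log\frac{1+\rho_i}{1-\rho_i}\right|\leq2K\sqrt n.$$

Transitory variables cost nothing, as in Ma and Stachurski (2017). If all the $\rho_i$ equal a fixed $\rho$, then $d_\varepsilon(P)^{1/n}\to\sqrt{(1+\rho)/(1-\rho)}$. This asymptotic cost per persistent variable is about $4.4$ when $\rho=0.9$ and $14.1$ when $\rho=0.99$.

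### 5.2. Weak Persistence

The lower bound can fail badly for schemes that are neither monotone nor nonexpansive. In section 5.1, let $\rho_i=\rho:=\lambda/\sqrt n$, with $\lambda>2K$ fixed and $n\geq4\lambda^2$. Corollary 5.1 gives

$$d_\varepsilon(P)\geq\exp\big((\lambda-2K)\sqrt n\big).$$

For comparison, consider the standard Hermite truncation. By Mehler's formula, the density in (3) is $\sum_\alpha\rho^{|\alpha|}H_\alpha(\xi(z))H_\alpha(\eta(z'))$. Here the $H_\alpha$ are the product Hermite polynomials, orthonormal under $f$, and $|\alpha|$ is total degree. Keeping the terms with $|\alpha|\leq q$ gives a signed linear scheme of dimension at most $(n+1)^q$.

Take $\Delta(z)$ to be the $L_2(\nu)$ norm of the remainder as a function of $z'$. Then

$$\int\Delta^2d\nu=\sum_{|\alpha|>q}\rho^{2|\alpha|}\leq2^{-q}(1-2\rho^2)^{-n}\leq2^{-q}e^{4\lambda^2}.$$

A degree $q$ depending only on $\lambda$ and $\varepsilon$ therefore suffices. Requiring monotonicity raises the dimension from a polynomial in $n$ to an exponential in $\sqrt n$.

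### 5.3. Non-Gaussian Factors

Let $W$ have any log-concave density on $\mathbb R^n$. Given $Y_t=y$, draw a vector from the conditional law of $W$ given $W+G=y$, and add fresh standard normal noise to obtain $Y_{t+1}$. This is a latent variable autoregression of the kind constructed by Pitt et al. (2002). Its conditional mean is in general nonlinear.

Equation (3) holds with $\mathsf Z=\mathbb R^n$ and $\xi(y)=\eta(y)=y$, and $p$ is log-concave. If $X$ has a log-concave density $g$ on $\mathbb R^k$, then $\operatorname{Var}(\log g(X))\leq k$ (Fradelizi et al., 2016). Thus $\sigma^2\leq2n$, and $\log d_\varepsilon(P)=C+O_\varepsilon(\sqrt n)$ for $0<\varepsilon<1/2$.

We do not know whether common information gives the growth rate of $d_\varepsilon(P)$ for products of arbitrary finite kernels.

## Appendix A: Some Lemmas

We use the isodiametric inequality: a Borel subset of $\mathbb R^n$ with diameter at most $2s$ has volume at most that of a ball of radius $s$ (Evans and Gariepy, 1992, section 2.2).

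**Lemma A.1.** *For every nonempty compact $U\subset\mathbb R^n$ and every $s>0$,*

$$\int_U\min_{x'\in U}\operatorname{vol}\big(B(x,s)\cap B(x',s)\big)\,dx\leq\omega_{2n}s^{2n}.$$

*Proof.* Put $h(x):=\frac12\max_{x'\in U}|x-x'|$. If $y\in B(x,s)\cap B(x',s)$, the parallelogram law gives

$$\left|y-\frac{x+x'}2\right|^2\leq s^2-\frac{|x-x'|^2}4.$$

Choosing $x'$ farthest from $x$, we see that the integral is at most the volume of

$$\{(x,u)\in U\times\mathbb R^n:h(x)^2+|u|^2\leq s^2\}.$$

Fix $u$ with $|u|\leq s$. Any two points $x,x'$ in the section at $u$ satisfy $|x-x'|\leq2h(x)\leq2\sqrt{s^2-|u|^2}$. The section therefore has volume at most that of $B(0,\sqrt{s^2-|u|^2})$. Integrating over $u$ gives the volume of a ball of radius $s$ in $\mathbb R^{2n}$. $\square$

The next lemma is a standard form of soft covering (Wyner, 1975; Cuff, 2013). Let $\varphi$ be the standard normal density on $\mathbb R^n$.

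**Lemma A.2.** *Let assumption 3.1 hold and let $0<\varepsilon<1$. Put $\tau:=\exp\big(C+2(\sqrt n+\sigma)/\sqrt\varepsilon\big)$ and $d:=\lceil4\tau/\varepsilon^2\rceil$. There are $w_1,\dots,w_d\in\mathbb R^n$ such that*

$$q(x,y):=\frac1d\sum_{j=1}^d\varphi(x-w_j)\varphi(y-w_j)$$

*satisfies $\|q-p\|_1\leq\varepsilon$.*

*Proof.* Put $\iota(w,x,y):=\varphi(x-w)\varphi(y-w)/p(x,y)$. The variable

$$\log\iota(W,W+G,W+G')=-n\log(2\pi)-\tfrac12(|G|^2+|G'|^2)-\log p(W+G,W+G')$$

has mean $C$ and standard deviation at most $\sqrt n+\sigma$. By Chebyshev's inequality, it exceeds $\log\tau$ with probability at most $\varepsilon/4$.

Draw the $w_j$ independently from the law of $W$. For fixed $(x,y)$, the ratio $q/p$ is an average of $d$ independent copies of $\iota=\iota(W,x,y)$, which has mean one. The truncated variable $\iota\mathbb 1\{\iota\leq\tau\}$ has variance at most $\tau$. Therefore

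$$\mathbb E\left|\frac{q(x,y)}{p(x,y)}-1\right|\leq\sqrt{\tau/d}+2\,\mathbb E\big[\iota\mathbb 1\{\iota>\tau\}\big].$$

Integrated against $p$, the last expectation is the probability bounded in the first paragraph. Hence $\mathbb E\|q-p\|_1\leq\varepsilon/2+\varepsilon/2$, and some realization has the required property. $\square$

## Appendix B: Main Proofs

*Proof of proposition 3.1.* Call the families $\mathcal I_1,\dots,\mathcal I_d$. Write $B_x:=B(x,a+\theta)$ and $D_x:=\{y:(x,y)\in D\}$, so that $D_x\subset B(x,a)$. For nonempty $S\subset\mathbb R^n$, define

$$v_S(z):=\max\{0,\,1-\operatorname{dist}(\eta(z),S)/\theta\}.$$

Then $v_S\in\mathcal V_\theta$, and the triangle inequality gives

$$\operatorname{dist}(S,S')\geq\theta\implies v_S+v_{S'}\leq1. \tag{6}$$

Let $U_j$ be the set of $x\in\mathbb R^n$ such that $v_S\in\mathcal I_j$ for some nonempty $S\subset D_x$. Discard the indices for which $U_j$ is empty. By (6), each $U_j$ has diameter at most $2a+\theta$, so its closure $\bar U_j$ is compact. Choose a countable dense subset $N_j\subset U_j$, and define the Borel function

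$$f_j(z):=\mathbb 1\{\xi(z)\in\bar U_j\}\inf_{x'\in N_j}P\big(z,\eta^{-1}(D_{\xi(z)}\cap B_{x'})\big).$$

*Step 1.* We show that $\sum_j\int f_j\,d\nu\geq\delta^2/4$. By Markov's inequality, the set

$$E':=\{z\in E:P(z,\eta^{-1}(D_{\xi(z)}))\geq1-\delta/2\}$$

has $\nu(E')\geq\delta/2$. It suffices to show that $\sum_jf_j\geq\delta/2$ on $E'$.

Suppose that this fails at $z\in E'$. Put $x:=\xi(z)$ and $J:=\{j:x\in\bar U_j\}$. We can choose $x_j\in N_j$ for $j\in J$ with

$$\sum_{j\in J}P\big(z,\eta^{-1}(D_x\cap B_{x_j})\big)<\delta/2.$$

The set $S:=D_x\setminus\bigcup_{j\in J}B_{x_j}$ then satisfies $P(z,\eta^{-1}(S))\geq1-\delta$. In particular, $S$ is nonempty and $Pv_S(z)\geq1-\delta$.

By hypothesis, $v_S\in\mathcal I_j$ for some $j$. For this index $x\in U_j$, so $j\in J$. Since $x_j\in U_j$, there is a nonempty $S'\subset B(x_j,a)$ with $v_{S'}\in\mathcal I_j$. But $S$ lies outside $B(x_j,a+\theta)$. By (6), $v_S+v_{S'}\leq1$, which contradicts the fact that $\mathcal I_j$ is intersecting.

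*Step 2.* We show that $\int f_j\,d\nu\leq b\,\omega_{2n}(a+\theta)^{2n}$. For Borel $A\subset\bar U_j$ and fixed $x'\in N_j$,

$$\int_{\xi^{-1}(A)}f_j\,d\nu\leq\int_A\int_{D_x\cap B_{x'}}p(x,y)\,dy\,dx\leq b\int_A\operatorname{vol}(B_x\cap B_{x'})\,dx.$$

The last integrand is continuous in $(x,x')$. Given $t>0$, we can therefore partition $\bar U_j$ into countably many Borel sets, on each of which a single $x'\in N_j$ comes within $t$ of the minimum over $x'\in\bar U_j$. Sum over the partition and let $t\downarrow0$. Since $\bar U_j$ has finite volume, this gives

$$\int f_j\,d\nu\leq b\int_{\bar U_j}\min_{x'\in\bar U_j}\operatorname{vol}(B_x\cap B_{x'})\,dx.$$

Lemma A.1 completes the step. The two steps together prove the proposition. $\square$

*Proof of the lower bounds in theorems 3.1 and 3.2.* We use (1) only on $\mathcal V_\theta$, which is closed under $v\mapsto1-v$ and $v\mapsto v^\pm$. Define a number $g$ and a set $E_0$ as follows.

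| Case | $g$ | $E_0$ |
|---|---|---|
| $P$, monotone | $1$ | $\mathsf Z$ |
| $T$, monotone | $\beta$ | $\{r\leq c\}$ |
| $\Psi$, monotone | $\beta(1-\beta)$ | $\mathsf Z$ |
| $P$, nonexpansive | $1/2$ | $\mathsf Z$ |

In each case $2\varepsilon<g\,\nu(E_0)$. Choose $\delta\in(0,g/2)$ so small that $\nu(E_0)-2\varepsilon/(g-2\delta)\geq\delta$. By Markov's inequality,

$$E:=\{z\in E_0:2\Delta(z)<g-2\delta\}$$

has $\nu(E)\geq\delta$.

Let $z\in E$ and $v\in\mathcal V_\theta$ satisfy $Pv(z)\geq1-\delta$. In the three monotone cases,

$$Fv(z)-F(1-v)(z)\geq g-2\delta. \tag{7}$$

For $F=P$, the left side is $2Pv(z)-1$. For $F=T$, it is $\beta(2Pv(z)-1)$, because $r(z)\leq c(z)$. For $F=\Psi$, the value function with terminal reward $w\in\mathcal V$ lies between $w$ and $w\vee\beta\leq w+\beta$. Hence $\beta Pw\leq\Psi w\leq\beta Pw+\beta^2$, and the left side is at least $\beta(1-\delta)-\beta\delta-\beta^2$. This proves (7), which implies $RLv(z)>RL(1-v)(z)$.

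In the nonexpansive case, $v^+-v^-=v$ gives

$$RLv^+(z)-RLv^-(z)\geq1-\delta-2\Delta(z)>1/2.$$

In all four cases, lemma 3.1 now supplies at most $2d$ families as required by proposition 3.1.

Set

$$t:=4\sqrt n/\delta,\qquad a^2:=2(n+t),\qquad b:=(2\pi e)^{-n}\exp(-C+3\sigma/\delta).$$

By (3), the pair $(\xi(Z_0),\eta(Z_1))$ has the law of $(W+G,W+G')$. The variable $|G-G'|^2/2$ is $\chi^2_n$, and $\log p$ has mean $-C-n\log(2\pi e)$ and variance $\sigma^2$. By Chebyshev's inequality, the pair lies outside $D$ with probability at most $\delta^2/8+\delta^2/9<\delta^2/4$.

Using $n!\geq(n/e)^n$ and $a\geq\sqrt{2n}$, we obtain

$$\omega_{2n}(a+\theta)^{2n}\leq(2\pi e)^n\left(1+\frac tn\right)^n\left(1+\frac\theta a\right)^{2n}\leq(2\pi e)^n\exp\big(t+\theta\sqrt{2n}\big).$$

Proposition 3.1 therefore yields

$$\log d\geq C-\frac{4\sqrt n+3\sigma}\delta-\theta\sqrt{2n}-\log\frac8{\delta^2}.$$

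Since $n\geq1$, the last term can be absorbed into $K\sqrt n$. When accuracy is required on all of $\mathcal V$, let $\theta\downarrow0$. $\square$

*Proof of the upper bounds in theorems 3.1 and 3.2.* Take $d$, $w_j$ and $q$ from lemma A.2. Since $\tau\geq1$, we have $\log d\leq\log\tau+\log(5/\varepsilon^2)$, which is of the required form. Define a Markov scheme by

$$\mu_j(dz'):=\frac{\varphi(\eta(z')-w_j)}{f(\eta(z'))}\,\nu(dz'),\qquad\alpha_j(z):=\frac{\varphi(\xi(z)-w_j)}{\sum_l\varphi(\xi(z)-w_l)}.$$

Let $q_1$ be the first marginal of $q$. By (3), the total variation distance between $P(z,\cdot)$ and $\sum_j\alpha_j(z)\mu_j$ is

$$\Delta(z):=\frac12\int\left|\frac{p(x,y)}{f(x)}-\frac{q(x,y)}{q_1(x)}\right|dy,\qquad x=\xi(z).$$

It bounds $|RLv(z)-Pv(z)|$ for all $v\in\mathcal V$, and

$$\int\Delta\,d\nu\leq\tfrac12\|p-q\|_1+\tfrac12\|q_1-f\|_1\leq\varepsilon.$$

This proves claim 1 of theorem 3.1.

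For $F=T$, keep $L$ and replace $R$ by $\psi\mapsto r\vee(c+\beta R\psi)$.

For $F=\Psi$, begin with a Markov scheme of accuracy $\varepsilon(1-\beta)/2$ for $P$. Let $\hat\psi(r)$ be the fixed point in lemma 2.1, with $c=0$ and $\bar v=1$. Since $Q\psi$ increases in both $r$ and $\psi$, the map $r\mapsto\hat\psi(r)$ preserves order. Together with $\beta R$, it forms a monotone scheme of the same dimension. The right side of (2) does not depend on $r$, so this scheme has accuracy $\varepsilon$ for $\Psi$. $\square$

## Appendix C: Proof of Theorem 4.1

By Hoeffding's inequality and a union bound, the following event has probability tending to one: for $h=1,2,3$, every intersection of $h$ of the sets $S_i$ with distinct indices has size within $M^{2/3}$ of $4^{-h}M$. We work on this event and take $M$ large. All $o(1)$ terms are uniform in the indices.

*Claim 1.* Put $s:=\lceil\varepsilon^{-2}\rceil$. Fix $i$ and $v\in\mathcal V$, and call $k$ *bad* if $|P_{ik}v-P_iv|>\varepsilon$. The index $i$ is not bad. We first show that there are fewer than $s$ bad indices.

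For $k\neq i$, let $g_k:=\mathbb 1_{S_k}/P_i(S_k)-1$. In $L_2(P_i)$, for distinct $i,k,l$,

$$\langle g_k,g_k\rangle=3+o(1),\qquad\langle g_k,g_l\rangle=o(1),\qquad P_{ik}v-P_iv=\langle g_k,v-\tfrac12\rangle.$$

If there were $s$ bad indices, summing their $g_k$ with suitable signs and applying the Cauchy–Schwarz inequality would give $s\varepsilon\leq\frac12\sqrt{3s+o(1)}$. Then $s\varepsilon^2\leq3/4+o(1)$, contrary to the choice of $s$.

Let $m$ be the least odd integer with $m\geq24s\log M$. Choose $m$ maps from $\mathsf Z$ to $\{1,\dots,4s\}$ independently and uniformly. The number of maps under which two given states collide is binomial with mean $m/(4s)$. By the Chernoff bound, it is at least $m/(2s)$ with probability at most $\exp(-m/(12s))\leq M^{-2}$. We can therefore fix maps under which every pair of distinct states collides fewer than $m/(2s)$ times. This choice does not depend on $v$.

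Let $L$ have one coordinate (4) for each nonempty fiber $A$ of each map. Let $R\psi(i)$ be the median of the $m$ coordinates whose fibers contain $i$. The scheme is regular, and its dimension is at most $4sm\leq120\,\varepsilon^{-4}\log M$.

For any $i$ and $v$, fewer than $m/2$ of the fibers containing $i$ contain a bad index. By (5), the remaining coordinates are within $\varepsilon$ of $P_iv$. So is the median.

*Claim 2.* Fix $\varepsilon<\varepsilon_1<\varepsilon_2<1/4$. For any scheme with accuracy $\varepsilon$, the set $E:=\{i:\Delta(i)\leq\varepsilon_1\}$ has $\nu(E)\geq1-\varepsilon/\varepsilon_1$. Stationarity gives $\nu(\{k\})\leq\max_iP_i(\{k\})\leq5/M$. Hence

$$|E|\geq\kappa M,\qquad\kappa:=(1-\varepsilon/\varepsilon_1)/5. \tag{8}$$

Suppose that the scheme is monotone, and take the families $\mathcal I_j$ of lemma 3.1. Let $J(i)$ be the set of $j$ such that $\mathcal I_j$ contains the indicator of a subset of $S_i$. For $i\in E$ and $k\neq i$, the function $v:=\mathbb 1_{S_i\setminus S_k}$ satisfies

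$$P_iv-P_i(1-v)=\tfrac12+o(1)>2\varepsilon_1.$$

It therefore belongs to some $\mathcal I_j$. As that family is intersecting, $j\in J(i)\setminus J(k)$. The sets $J(i)$ with $i\in E$ are thus distinct, and $2^d\geq\kappa M$.

*Claim 3.* Suppose that $L$ is affine, and take $E$ as in (8). Let $\mathcal L\subset\mathbb R^M$ be the span of the linear parts of its coordinates. If $h\perp\mathcal L$ and $\|h\|\leq1$, then $L$ takes the same value at $(1+h)/2$ and $(1-h)/2$. Hence $|P_ih|\leq2\varepsilon_1$ for $i\in E$. By duality between $\ell_1$ and $\ell_\infty$, there is a $u_i\in\mathcal L$ with $\|P_i-u_i\|_1\leq2\varepsilon_1$.

Let $H$ have rows $|S_i|u_i$ for $i\in E$, and zero rows otherwise. Its rank is at most $d$. In each row $i\in E$, the pattern $\mathbb 1\{H_{ik}>1/2\}$ differs from $\mathbb 1_{S_i}(k)$ in at most $4\varepsilon_1|S_i|\leq\varepsilon_2M$ places. We show that, for small $\gamma$, no matrix of rank at most $\gamma M$ is likely to have this property.

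Warren (1968) proved that $N$ real polynomials of degree at most $k$ in $\ell\leq N$ variables realize at most $(4ekN/\ell)^\ell$ patterns of nonzero signs. Multiplying $H$ by a number slightly below one leaves its pattern unchanged and removes any entries equal to $1/2$. A matrix of rank at most $q:=\lfloor\gamma M\rfloor$ has entries that are quadratic polynomials in $2Mq$ variables. For $\gamma\leq1/2$, the number of patterns of such matrices is therefore at most

$$(4eM/q)^{2Mq}\leq\exp\big(2\gamma\log(4e/\gamma)M^2\big).$$

Fix a pattern and a set $E$ with $|E|\geq\kappa M$. Under the unconditioned law of the $S_i$, the mismatches in the rows of $E$ are independent, and each has probability at least $1/4$. By Hoeffding's inequality, their number is at most $\varepsilon_2|E|M$ with probability at most

$$\exp\big(-2(\tfrac14-\varepsilon_2)^2\kappa M^2\big).$$

Choose $\gamma\in(0,\kappa]$ with $\gamma\log(4e/\gamma)<(\frac14-\varepsilon_2)^2\kappa$. The union bound over all patterns and all $2^M$ sets $E$ then tends to zero. Thus, with probability tending to one, every scheme in claim 3 has $d>\gamma M$. $\square$
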